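\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{p-1}}
\newcommand{\Fc}{\mathcal F_c(\mathbb R^p)}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathrm E}
\newcommand{\I}{\mathrm I}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\MAD}{MAD}
\DeclareMathOperator{\midd}{mid}
\DeclareMathOperator{\spr}{spr}

\title{A short proof of the properties of projection depth\\
for fuzzy random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an showed that projection depth
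for fuzzy data is a semilinear depth function, and a geometric depth function
for the metrics $\rho_r$ with $1<r<\infty$. We derive their theorem from two
elementary inequalities. The proof is self-contained and makes no use of strict
convexity. As a result it also covers $\rho_1$, a case they left open. Their
three theorems on $L^r$-type depths are given a single short proof as well.
\end{abstract}

\section{Introduction}

Fuzzy data carry no canonical order, and a depth function is a means of ranking
them from the center outwards. What should be required of such a function was
laid down in \cite{GNT22}, on the model of the multivariate list of Zuo and
Serfling \cite{ZS}. The requirements are affine invariance (P1), maximality at a
center of symmetry (P2), monotonicity from a deepest point (P3) and vanishing at
infinity (P4). The last two have an algebraic version (P3a, P4a) and a metric
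version (P3b, P4b).

The main theorem of Gonz\'alez-De La Fuente, Nieto-Reyes and Ter\'an
\cite[Theorem~3.3]{GNT24} establishes all six properties for their fuzzy
projection depth. Their proof, the only one we know of, draws on several
auxiliary results:
\begin{itemize}
\item[(a)] a theorem on isometric embeddings of fuzzy sets into strictly convex
Banach spaces \cite[Theorem~5.4]{GNT22}, which together with the strict
convexity of $L^r$ reduces P3b to P3a;
\item[(b)] a transfer result \cite[Proposition~5.8]{GNT22} reducing P4a to P4b,
the latter being proved by following a sequence of farthest points;
\item[(c)] a lemma on medians of symmetric variables, proved by two arguments by
contradiction.
\end{itemize}

Here (a) and (b) are dispensed with, and (c) becomes the identity
$\med(-Y)=-\med(Y)$. The point is that (a) proves more than is needed. It shows
that a fuzzy set $U$ lying metrically between $A$ and $V$ is a convex
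combination of them. But projection depth examines one value of the support
function at a time, so it is enough to know that \emph{each value} of $s_U$ lies
between the corresponding values of $s_A$ and $s_V$. That follows from the
triangle inequality, for $r=1$ as well as for $r>1$. Both versions of P3 are
then instances of one inequality. Both versions of P4 are instances of another,
which says that a deep fuzzy set is confined to a cube.

These ideas have antecedents. Quasi-concavity of multivariate projection depth
is in Zuo \cite{Zuo}. Depths that are infima of univariate depths were studied
by Dyckerhoff \cite{Dyc} and, for functional data, by Mosler and Polyakova
\cite{MP}. Our first inequality is a form of their \emph{band convexity}, which
Nagy, Mrkvi\v cka and El\'ias \cite{NME} relate to monotonicity from the deepest
point. The agreement of metric and order betweenness for distances of $L^1$ type
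goes back to Glivenko \cite{Gli}. In the fuzzy setting, one-sided continuity of
the levels is used in \cite{GNT26} to pass from almost all levels to all of
them, as we do below. The closest result for $\rho_1$ that we know of is
\cite[Theorem~4.3]{GNT23}. It gives P3b in dimension one for the $L^1$-type
depth, which is not affine invariant.

Section~\ref{prelim} fixes the notation. The main theorem is stated in
Section~\ref{proj} and its $L^r$-type counterpart in Section~\ref{lr}. The
proofs are gathered in Section~\ref{proofs}, and Section~\ref{final} adds some
comments.

\section{Notation and preliminaries}\label{prelim}

\subsection{Fuzzy sets}

The levels of a function $A:\R^p\to[0,1]$ are $A_\alpha=\{A\ge\alpha\}$ for
$\alpha\in(0,1]$, and the closure $A_0$ of $\{A>0\}$. By a \emph{fuzzy set} we
mean a member of the class $\Fc$ of functions all of whose levels are non-empty,
compact and convex. We write $\I_K$ for the indicator of $K$, and
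$\|A_0\|=\max_{x\in A_0}\|x\|$. The \emph{support function} of $A$ is
\[
s_A(u,\alpha)=\max_{x\in A_\alpha}\langle u,x\rangle,
\qquad u\in\R^p,\ \alpha\in[0,1].
\]
It is positively homogeneous in $u$, and $|s_A|\le\|A_0\|$ on
$T:=\Sph\times[0,1]$, where $\Sph$ is the unit sphere. It has the following
standard continuity property.
\begin{itemize}
\item[(C)] $s_A$ is Lipschitz in $u$ with constant $\|A_0\|$. As a function of
$\alpha$, it is left-continuous on $(0,1]$ and right-continuous at $0$.
\end{itemize}
Indeed, the first claim is the Cauchy--Schwarz inequality. Next, $s_A$ is
non-increasing in $\alpha$. If $\beta_n\uparrow\alpha$, maximizers of
$\langle u,\cdot\rangle$ on $A_{\beta_n}$ have a cluster point in
$\bigcap_nA_{\beta_n}=A_\alpha$, which gives left-continuity. Right-continuity
at $0$ holds because $\bigcup_{\beta>0}A_\beta$ is dense in $A_0$.

\subsection{Arithmetics}

Sums, scalar multiples and images under a matrix $M$ are taken level by level,
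which agrees with Zadeh's extension principle. Hence, for $\lambda\ge0$,
\begin{equation}\label{arith}
s_{A+\lambda B}=s_A+\lambda s_B,\qquad
s_{MA}(u,\alpha)=s_A(M^Tu,\alpha).
\end{equation}

\subsection{Metrics between fuzzy sets}

Let $\mu$ be the product of the uniform probability measures on $\Sph$ and
$[0,1]$, and let $\|\cdot\|_r$ be the norm of $L^r(\mu)$. For $r\in[1,\infty)$,
set $\rho_r(A,B)=\|s_A-s_B\|_r$. With $d_H$ the Hausdorff metric, $d_r(A,B)$ is
the $L^r[0,1]$-norm of $\alpha\mapsto d_H(A_\alpha,B_\alpha)$, and
$d_\infty(A,B)$ is its supremum. Both $|s_A-s_B|$ and $d_H(A_\alpha,B_\alpha)$
are at most $\|A_0\|+\|B_0\|$, so each of these metrics $d$ satisfies
\begin{equation}\label{size}
d(A,B)\le\|A_0\|+\|B_0\|.
\end{equation}

\subsection{Fuzzy random variables and medians}

A \emph{fuzzy random variable} is a mapping $\X$ from a probability space to
$\Fc$ whose levels are random compact sets \cite{PR}. Each $s_\X(u,\alpha)$ is
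then a real random variable.

The medians of a real random variable $Y$ are the numbers $c$ with
$\mathbb P(Y\le c)\ge1/2$ and $\mathbb P(Y\ge c)\ge1/2$. They form a non-empty
compact interval, whose midpoint is $\med(Y)$, and
$\MAD(Y)=\med(|Y-\med(Y)|)$. For $a\ne0$, the map $y\mapsto ay+b$ takes the
medians of $Y$ onto those of $aY+b$ and preserves midpoints. Thus
\begin{equation}\label{med}
\med(aY+b)=a\med(Y)+b,\qquad \MAD(aY+b)=|a|\MAD(Y).
\end{equation}

\subsection{Symmetry and depth}

A fuzzy random variable $\X$ is \emph{$F$-symmetric} about $U$ if, for each
$t\in T$, the variable $s_\X(t)-s_U(t)$ has the same distribution as its
negative.

Let $D(B;\X)\ge0$ be defined for $B$ in a class $\mathcal J\subseteq\Fc$ and
$\X$ in a class $\mathcal H$ of fuzzy random variables. In the following
properties from \cite{GNT22}, all arguments of $D$ range over its domain, $A$ is
any maximizer of $D(\cdot;\X)$, and $d$ is a metric.
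\begin{itemize}
\item[\bf P1.] $D(MU+V;M\X+V)=D(U;\X)$ for every regular $p\times p$ matrix $M$.
\item[\bf P2.] If $\X$ is symmetric about $U$, then $U$ maximizes $D(\cdot;\X)$.
\item[\bf P3a.] $D(A;\X)\ge D(U;\X)\ge D(V;\X)$ if $U=(1-\lambda)A+\lambda V$
with $\lambda\in[0,1]$.
\item[\bf P3b.] $D(A;\X)\ge D(U;\X)\ge D(V;\X)$ if $d(A,V)=d(A,U)+d(U,V)$.
\item[\bf P4a.] $D(A+\lambda U;\X)\to0$ as $\lambda\to\infty$, if
$U\ne\I_{\{0\}}$.
\item[\bf P4b.] $D(B_n;\X)\to0$ if $d(A,B_n)\to\infty$.
\end{itemize}
One calls $D$ \emph{semilinear} when P1, P2, P3a and P4a hold, and
\emph{geometric} for $d$ when P1, P2, P3b and P4b hold.

\section{Projection depth and its properties}\label{proj}

\subsection{Definition}

\begin{definition}[{\cite[Definition~3.1]{GNT24}, in the form
\cite[(4)]{GNT23}}]
The \emph{projection depth} of $B$ with respect to $\X$ is
$D_{FP}(B;\X)=(1+O(B;\X))^{-1}$, where
\begin{equation}\label{O}
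O(B;\X)=\sup_{t\in T}\frac{|s_B(t)-\med(s_\X(t))|}{\MAD(s_\X(t))}.
\end{equation}
\end{definition}

Denominators may vanish. We use the conventions $0/0=0$, $c/0=\infty$ for $c>0$
and $1/\infty=0$, which are implicit in the proofs of \cite{GNT24}. No
integrability or non-degeneracy is assumed, and $\mathcal J$ and $\mathcal H$
are arbitrary.

\subsection{Properties}

The following is \cite[Theorem~3.3]{GNT24}, with the range of $r$ in P3b
enlarged from $(1,\infty)$ to $[1,\infty)$.

\begin{theorem}\label{main}
Projection depth has the following properties:
\begin{itemize}
\item P1, P2 for $F$-symmetry, P3a and P4a;
\item P3b for $\rho_r$, $r\in[1,\infty)$;
\item P4b for $\rho_r$, $r\in[1,\infty)$, and for $d_r$, $r\in[1,\infty]$.
\end{itemize}
\end{theorem}

\begin{corollary}
Under $F$-symmetry, $D_{FP}$ is semilinear, and it is geometric for every
$\rho_r$ with $1\le r<\infty$.
\end{corollary}

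The case $r=1$ provides the geometric depth function for $\rho_1$ asked for in
\cite[Section~7]{GNT24}.

The proof needs one lemma. Say that $U$ is \emph{pointwise between} $A$ and $V$
if
\[
\min\{s_A(t),s_V(t)\}\le s_U(t)\le\max\{s_A(t),s_V(t)\}
\qquad\text{for every }t\in T.
\]

\begin{lemma}\label{between}
If $\rho_r(A,V)=\rho_r(A,U)+\rho_r(U,V)$ for some $r\in[1,\infty)$, then $U$ is
pointwise between $A$ and $V$.
\end{lemma}

The next example shows why $\rho_1$ cannot be handled through convex
combinations.

\begin{example}
In $\mathcal F_c(\R)$, take $A=\I_{\{0\}}$, $U=\I_{[0,1]}$ and
$V=\I_{[-1,1]}$. Then $\rho_1(A,U)=\rho_1(U,V)=1/2$ and $\rho_1(A,V)=1$. Yet $U$
is none of the fuzzy sets $(1-\lambda)A+\lambda V=\I_{[-\lambda,\lambda]}$.
\end{example}

\section{$L^r$-type depths and their properties}\label{lr}

This section treats the remaining theorems of \cite{GNT24}. It is not needed for
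Theorem~\ref{main}.

\subsection{Definitions}

For $f\in L^r(\mu)$, let $\midd f$ and $\spr f$ be the odd and even parts of $f$
in the variable $u$. For $\theta\ge0$, put
\[
\|f\|_{r,\theta}=\bigl(\|\midd f\|_r^r+\theta\|\spr f\|_r^r\bigr)^{1/r},
\qquad d_{r,\theta}(A,B)=\|s_A-s_B\|_{r,\theta}.
\]
Thus $\|f\|_{r,\theta}$ is the ordinary $L^r$-norm of the pair
$(\midd f,\theta^{1/r}\spr f)$, viewed as one function on two disjoint copies of
$(T,\mu)$. In particular it is a seminorm. The two parts of $f$ add up to $f$
and have norm at most $\|f\|_r$, so
\begin{equation}\label{equiv}
\|f\|_{r,\theta}\le(1+\theta)^{1/r}\|f\|_r,
\qquad\text{and}\qquad
\|f\|_r\le(1+\theta^{-1/r})\|f\|_{r,\theta}\ \text{ if }\theta>0.
\end{equation}

The function $s_\X$ is jointly measurable in $(t,\omega)$, as one sees from (C)
by rounding $\alpha$ down to multiples of $1/n$. It is therefore a random
element of $L^r(\mu)$. One calls $\X$ \emph{functionally symmetric} about $U$ if
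the random element $s_\X-s_U$ has the same distribution as its negative.

The four $L^r$-type depths of \cite{GNT24} have the form
\begin{equation}\label{LD}
D(B;\X)=\bigl(1+\E[N(s_B-s_\X)^q]\bigr)^{-1}.
\end{equation}
Taking $q=1$ and $q=r$ gives $D_r$ and $RD_r$ when $N=\|\cdot\|_r$, and gives
$D_r^\theta$ and $RD_r^\theta$ when $N=\|\cdot\|_{r,\theta}$.

\subsection{Properties}

The next statement contains Theorems 4.20, 4.21 and 4.22 of \cite{GNT24}.

\begin{theorem}\label{second}
Let $r,q\in[1,\infty)$ and $\theta\ge0$, and let $N$ be $\|\cdot\|_r$ or
$\|\cdot\|_{r,\theta}$. Let $\mathcal J=\Fc$ and assume
$\E[\|\X_0\|^q]<\infty$ for all $\X\in\mathcal H$. Then the depth \eqref{LD}
satisfies
\begin{itemize}
\item P2 for functional symmetry, and P3a;
\item P3b for $\rho_k$ and $d_{k,\eta}$, where $k\in(1,\infty)$ and $\eta>0$;
\item unless $N=\|\cdot\|_{r,0}$, also P4a, and P4b for $\rho_k$ and
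$d_{k,\eta}$, where $k\in[1,r]$ and $\eta>0$.
\end{itemize}
\end{theorem}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Lemma \ref{between}]
Put $f=s_U-s_A$ and $g=s_V-s_U$. The claim is that $fg\ge0$ on $T$. Suppose
$fg<0$ at $(u,\alpha)$. By (C), $fg<0$ on the product of a neighbourhood of $u$
in $\Sph$ and a non-degenerate interval with endpoint $\alpha$. That set has
positive measure, and $|f+g|<|f|+|g|$ on it. Hence
\[
\rho_r(A,V)=\|f+g\|_r<\bigl\||f|+|g|\bigr\|_r\le\|f\|_r+\|g\|_r
=\rho_r(A,U)+\rho_r(U,V),
\]
contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $m(t)=\med(s_\X(t))$ and $\sigma(t)=\MAD(s_\X(t))$.

\emph{Property P1.} By \eqref{med}, the quotient in \eqref{O} does not change
when $u$ is multiplied by a positive number, so $u$ may range over
$\R^p\setminus\{0\}$. By \eqref{arith} and \eqref{med}, the quotient for
$(MU+V;M\X+V)$ at $(u,\alpha)$ equals the quotient for $(U;\X)$ at
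$(M^Tu,\alpha)$. Since $M^T$ permutes $\R^p\setminus\{0\}$, the suprema agree.

\emph{Property P2.} If $Y=s_\X(t)-s_U(t)$ is distributed as $-Y$, then
$\med(Y)=-\med(Y)$ by \eqref{med}, that is, $m(t)=s_U(t)$. A center of
$F$-symmetry thus has depth $1$, the largest possible value.

\emph{Properties P3a and P3b.} In both cases $U$ is pointwise between $A$ and
$V$, by \eqref{arith} and by Lemma~\ref{between} respectively. So
$|s_U-m|\le\max\{|s_A-m|,|s_V-m|\}$ on $T$. Dividing by $\sigma$ and taking
suprema gives
\begin{equation}\label{first}
D_{FP}(U;\X)\ge\min\{D_{FP}(A;\X),D_{FP}(V;\X)\}.
\end{equation}
As $A$ is a maximizer, $D_{FP}(A;\X)\ge D_{FP}(U;\X)\ge D_{FP}(V;\X)$.

\emph{Properties P4a and P4b.} Let $e_1,\dots,e_p$ be the standard basis, and
let $K$ be the largest value taken by $|m|$ or $\sigma$ at the $2p$ points
$(\pm e_i,0)$. If $c=O(B;\X)$ is finite, then $s_B\le m+c\sigma\le K(1+c)$ at
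those points. (Where $\sigma=0$, finiteness of $c$ forces $s_B=m$.) Thus $B_0$
lies in the cube $[-K(1+c),K(1+c)]^p$, and
\begin{equation}\label{cube}
\|B_0\|\cdot D_{FP}(B;\X)\le K\sqrt p .
\end{equation}
This also holds if $c=\infty$, the depth then being $0$. It remains to see that
$\|B_0\|\to\infty$ in each property. For $B=B_n$ in P4b, this follows from
\eqref{size}. For $B=A+\lambda U$ in P4a, choose $a\in A_0$ and
$x\in U_0\setminus\{0\}$; then $\|B_0\|\ge\|a+\lambda x\|\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
Let $\Phi(f)=\E[N(f-s_\X)^q]$ for $f\in L^r(\mu)$, so that
$D(B;\X)=(1+\Phi(s_B))^{-1}$. The function $\Phi$ is finite, by \eqref{equiv}
and $\|s_\X\|_r\le\|\X_0\|$. It is convex, because $N$ is a seminorm and
$q\ge1$.

\emph{Property P2.} If $Z=s_\X-s_U$ is distributed as $-Z$, then
\[
\Phi(s_U+f)=\E[N(f-Z)^q]=\E[N(f+Z)^q]=\Phi(s_U-f).
\]
By convexity, $\Phi(s_U)\le\Phi(s_U+f)$ for every $f$.

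\emph{Property P3a.} Since $A$ is a maximizer,
$\Phi(s_A)\le\Phi(s_U)\le(1-\lambda)\Phi(s_A)+\lambda\Phi(s_V)\le\Phi(s_V)$.

\emph{Property P3b.} Each of the two metrics is $d(B,C)=\|j(B)-j(C)\|_{L^k}$,
where $j(B)$ is $s_B$ or $(\midd s_B,\eta^{1/k}\spr s_B)$. By \eqref{arith}, $j$
preserves convex combinations. Recall the case of equality in Minkowski's
inequality \cite{HLP}: if $1<k<\infty$ and
$\|f+g\|_{L^k}=\|f\|_{L^k}+\|g\|_{L^k}$, then $f=\lambda(f+g)$ almost everywhere
for some $\lambda\in[0,1]$. Taking $f=j(U)-j(A)$ and $g=j(V)-j(U)$ gives
$d(U,(1-\lambda)A+\lambda V)=0$. Hence $U=(1-\lambda)A+\lambda V$, and P3a
applies.

\emph{Properties P4a and P4b.} By Jensen's inequality and the triangle
inequality,
\[
\Phi(s_B)^{1/q}\ge N(s_B-s_A)-\E[N(s_A-s_\X)],
\]
and the last term is finite. So it suffices that $N(s_B-s_A)\to\infty$. In P4b
this holds because, by \eqref{equiv} and $\|\cdot\|_k\le\|\cdot\|_r$, the
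distance $d(A,B)$ is at most a constant times $N(s_B-s_A)$. In P4a we have
$N(s_B-s_A)=\lambda N(s_U)$, and $N(s_U)>0$ by \eqref{equiv}, since
$\|s_U\|_r=\rho_r(U,\I_{\{0\}})>0$.
\end{proof}

\section{Concluding remarks}\label{final}

Beyond the elementary facts in Section~\ref{prelim}, the proof of
Theorem~\ref{main} uses only the triangle inequality in $L^r$. The change of
variable for P1 is that of \cite{GNT24} with the normalization removed, and the
use of coordinate directions for P4 also comes from there. Taking all $2p$
signed directions at once avoids having to select one along a sequence, and it
yields the rate \eqref{cube}.

In Theorem~\ref{second}, the underlying ideas of symmetrization, convexity and
strict convexity are those of \cite{GNT24}. The saving comes from treating the
four depths together and from viewing $d_{k,\eta}$ as an ordinary
$L^k$-distance, which makes a theorem on direct sums of Banach spaces
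unnecessary.

Inequality \eqref{first} holds for any depth of the form
$\inf_{t\in T}h_t(s_B(t))$ with each $h_t$ quasi-concave on $\R$. By
Lemma~\ref{between}, every such depth satisfies P3b for all $\rho_r$,
$1\le r<\infty$. This includes the fuzzy Tukey depth of \cite{GNT22}, for which
$h_t(y)=\min\{\mathbb P(s_\X(t)\le y),\mathbb P(s_\X(t)\ge y)\}$. The companion
question in \cite{GNT24}, on geometric depth functions for the metrics $d_r$, is
not addressed here.

\end{document}
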